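# A Logarithmic Mixing Threshold Determines the Complexity of VC Learning over Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent samples, a class of VC dimension $d$ can be learned to excess risk $\epsilon$ from $O((d+\log(1/\delta))/\epsilon^2)$ examples. For $\phi$-mixing samples, existing analyses of general VC classes recover the order $\epsilon^{-2}$ when the mixing coefficients are summable, and give much larger bounds for slower mixing. We determine exactly which mixing rates preserve the i.i.d. complexity. Over stationary processes with $\phi(k)\le\varphi(k)$, it is attainable if and only if
$$\sum_{k\ge2}\frac{\varphi(k)}{k\sqrt{\log k}}<\infty .$$
Thus every polynomial rate suffices, and the critical rate is $(\log k)^{-1/2}$. When the series converges, empirical risk minimization attains the i.i.d. bound for all $d,\epsilon,\delta$, up to a factor depending only on $\varphi$. When it diverges, no algorithm attains $O(\epsilon^{-2})$, even for two hypotheses. The same series characterizes the validity of McDiarmid's inequality with equal coordinate bounds, up to constants.

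## 1 Introduction

Two results underlie the standard theory of classification. The Vapnik–Chervonenkis theorem bounds the expected largest gap between empirical and population risks, and McDiarmid's inequality turns this into a high-probability bound. Together they show that empirical risk minimization (ERM) has optimal agnostic sample complexity. Both results assume independent samples.

Data recorded along a single trajectory are usually dependent. A classical model for such data is Ibragimov's $\phi$-mixing condition, in which $\phi(k)$ bounds the influence of the past on the future that starts $k$ steps later. Concentration inequalities for general functions pay a factor such as $1+\sum_{k\le n}\phi(k)$ in this model [19, 12]. Uniform convergence bounds replace separated blocks by independent copies and pay for the replacements that fail [23, 11].

Both costs grow polynomially when $\phi(k)=k^{-\theta}$ with $\theta<1$. Yet the variance of a single sum remains linear under much slower mixing [10]. This leaves the following question.

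- **Q:** *Which $\phi$-mixing rates allow every VC class to be learned with its i.i.d. sample complexity?*

We answer it with a necessary and sufficient condition.

### 1.1 Our Contributions

Let $P$ be the marginal law of a stationary stream of labeled examples. We study the problem
$$\min_{h\in\mathcal H}\ \mathrm{err}(h):=P\{(z,y):h(z)\ne y\}.\tag{P}$$
The stream is only known to satisfy $\phi\le\varphi$ for a nonincreasing sequence $\varphi$. Our results concern the condition
$$\sum_{k\ge2}\frac{\varphi(k)}{k\sqrt{\log k}}<\infty.\tag{S}$$

First, under (S), every function with unit bounded differences has Gaussian concentration at scale $\sqrt n$ (Theorem 4.1).

Second, under (S), every VC class converges uniformly at rate $\sqrt{(d+\log(1/\delta))/n}$ (Theorem 4.2). The bound has no extra logarithm, burn-in period or bracketing assumption.

Third, if (S) fails, then both conclusions fail, and no other learner restores the i.i.d. complexity (Theorem 5.1).

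**Table 1.** Sample complexity in $\epsilon$, for fixed VC dimension and confidence.

| Dependence model | $\varphi(k)$ | Independent-block analyses | This paper |
|---|---|---|---|
| Fast algebraic | $k^{-\theta}$, $\theta>1$ | $O(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| Slow algebraic | $k^{-\theta}$, $0<\theta\le1$ | $\epsilon^{-1-1/\theta-o(1)}$ | $\Theta(\epsilon^{-2})$ |
| Fast logarithmic | $(\log k)^{-\theta}$, $\theta>\frac12$ | $\exp(O(\epsilon^{-1/\theta}))$ | $\Theta(\epsilon^{-2})$ |
| Slow logarithmic | $(\log k)^{-\theta}$, $0<\theta\le\frac12$ | $\exp(O(\epsilon^{-1/\theta}))$ | $\omega(\epsilon^{-2})$ for every learner |

### 1.2 Related Work

**Uniform convergence over dependent data.** Countable VC classes converge uniformly under every stationary ergodic process, possibly arbitrarily slowly [1]. Quantitative results usually use $\beta$-mixing, which is implied by $\phi$-mixing [23, 3, 11]. Deb and Mukherjee [6] cover nonsummable coefficients under bracketing assumptions. Their $\beta$-mixing bounds give i.i.d. rates for sufficiently complex classes, and $n^{-\theta/(1+\theta)}$ for small classes when $\theta<1$. Logarithmic mixing conditions are known to suffice for distribution functions on the line [21]. Recent sharp VC bounds [22] assume Dobrushin's condition, which restricts the total influence on each coordinate.

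**Concentration over dependent data.** Samson's inequalities have constants independent of $n$ when $\sum_k\sqrt{\phi(k)}<\infty$ [20]. The bounded-difference inequalities of Rio [19] and Kontorovich and Ramanan [12] need $\sum_k\phi(k)<\infty$, as does their use in stability bounds [15]. For bounded sums, the inequality of Peligrad, Utev and Wu [18] applies when $\sum_k\phi(k)/\sqrt k<\infty$. Ibragimov's theorem gives linear variance of sums when $\sum_k\sqrt{\phi(k)}/k<\infty$ [10]. Condition (S) is strictly weaker than each of these.

**Techniques.** Our tail estimate for one batch adapts the stopping argument that Peligrad [17] used for sums. Variance recursions over doubling lengths go back to [10]. Summing conditional one-sample errors over a mini-batch appears in the SGD analysis of Ma et al. [14, Lemma 5.1], who use a weaker, one-sample mixing coefficient. Lemma B.3 combines this accounting with the coupling for smoothed adversaries [8, 4] and an unequal double sample [13]. The feedback over many scales in our lower bound resembles the construction of Bramson and Kalikow [5].

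## 2 Formulation and Assumptions

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process on a Polish space $\mathcal X$, with marginal law $P$. Write $\mathcal F_t=\sigma(X_u:u\le t)$, and let $P_n$ be the empirical law of $X_1,\dots,X_n$.

**Definition 2.1 ($\phi$-mixing).** For $k\ge1$, let
$$\phi(k)=\sup\big\{|\mathbb P(B\mid A)-\mathbb P(B)|:\ A\in\mathcal F_0,\ \mathbb P(A)>0,\ B\in\sigma(X_k,X_{k+1},\dots)\big\}.$$
For nonincreasing $\varphi:\mathbb N\to[0,1]$, let $\mathcal P(\varphi)$ be the family of stationary processes with $\phi(k)\le\varphi(k)$ for all $k$.

The event $B$ may involve the entire future. Our proofs rely on this feature of the classical definition.

**Assumption 2.2.** Classes of sets and classifiers are countable and Borel, with VC dimension at most $d$, where $d\ge1$.

Let $\mathrm{Lip}_n$ be the set of Borel functions $F:\mathcal X^n\to\mathbb R$ that change by at most $1$ when one argument changes. The letter $C$ denotes absolute constants, and $K$ denotes constants depending only on $\varphi$. Both may change from line to line.

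The weights $1/(k\sqrt{\log k})$ over $2^{2^l}\le k<2^{2^{l+1}}$ sum to $\Theta(2^{l/2})$. By monotonicity, (S) is therefore equivalent to
$$\sum_{l\ge0}2^{l/2}\varphi\big(2^{2^l}\big)<\infty.\tag{S$'$}$$

## 3 Complexity of ERM via Independent Blocks

We first recall the usual argument. Split the sample into $r\le n$ subsequences of period $r$. Each can be coupled with an i.i.d. sequence so that every entry disagrees with probability at most $\varphi(r)$. The i.i.d. VC bound then gives
$$\mathbb E\sup_{U\in\mathcal C}|P_n(U)-P(U)|\le C\sqrt{dr/n}+\varphi(r).$$

Using block averages improves the first term. For $\varphi(k)=k^{-\theta}$ with $\theta\le1$, it yields rates arbitrarily close to $n^{-\theta/(1+\theta)}$ [23]. The coupling error still requires $\varphi(r)\lesssim\epsilon$, so logarithmic mixing forces exponentially long blocks.

## 4 Complexity of ERM under the Series Condition

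**Theorem 4.1.** *Assume (S). For every process in $\mathcal P(\varphi)$, every $n\ge1$, every $F\in\mathrm{Lip}_n$ and every $x\ge1$,*
$$\mathbb P\big(|F(X_1,\dots,X_n)-\mathbb EF(X_1,\dots,X_n)|>K\sqrt{nx}\big)\le e^{-x}.$$

Concentration does not bound the expectation of a supremum over a class. The next theorem supplies that bound as well.

**Theorem 4.2.** *Assume (S), and let $\mathcal C$ satisfy Assumption 2.2. For every process in $\mathcal P(\varphi)$, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{U\in\mathcal C}|P_n(U)-P(U)|\le K\sqrt{\frac{d+\log(1/\delta)}{n}}.$$

The error sets of a binary class have the same VC dimension as the class. The excess risk of ERM is at most twice their uniform deviation, which gives the following.

**Corollary 4.3.** *Under (S), ERM solves (P) to excess risk $\epsilon$, with probability at least $1-\delta$, from $K(d+\log(1/\delta))/\epsilon^2$ consecutive samples. In particular, this holds in both of the following cases:*

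- *$\varphi(k)=O(k^{-\theta})$ for any $\theta>0$;*
- *$\varphi(k)=O((\log k)^{-\theta})$ for any $\theta>1/2$.*

The order is optimal, because $\mathcal P(\varphi)$ contains all i.i.d. processes [2, Chapter 5]. The proofs, in Appendices A and B, have three main steps.

- **The bias of a batch is proportional to its standard deviation.** After a gap $g$, total variation bounds the bias of a function of $m$ samples by $m\varphi(g)+g$. Lemma A.1 replaces $m$ by a bound on the standard deviation, with no logarithmic loss.
- **Biases at different batch sizes add in squares.** The mixing coefficient controls all future scales simultaneously. Lemma A.3 uses this to bound the total normalized bias of $J$ dyadic scales by about $\varphi(g)\sqrt J$. This produces the factor $\sqrt{\log k}$ in (S).
- **Few samples in a batch have large conditional density.** In a batch of length $m$, only $O(1)$ samples on average have conditional density above $4m$. Lemma B.3 compares the others with a larger i.i.d. sample. This controls the last step of chaining without brackets.

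## 5 Complexity of Learning when the Series Diverges

**Theorem 5.1.** *Suppose (S) fails. For every $M>0$ and all sufficiently large $n$, there are two $\{-1,1\}$-valued processes in $\mathcal P(\varphi)$ such that:*

- *their means are $\gamma$ and $-\gamma$, where $\gamma\ge M/\sqrt n$;*
- *the laws of their first $n$ samples have total variation distance at most $1/2$.*

Regard these samples as labels of a single point, and let $\mathcal H$ contain the two constant classifiers. Under one of the two processes, any learner chooses the wrong label with probability at least $1/4$. Its excess risk is then $\gamma$. Since $M$ is arbitrary, the sample complexity is $\omega(\epsilon^{-2})$ for every $\delta<1/4$.

**Corollary 5.2.** *For nonincreasing $\varphi$, the following are equivalent:*

1. *Condition (S) holds.*
2. *The conclusion of Theorem 4.1 holds.*
3. *The conclusion of Theorem 4.2 holds.*
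4. *The two constant classifiers are learnable over $\mathcal P(\varphi)$ from $O(\epsilon^{-2})$ samples with confidence $4/5$.*

Indeed, Section 4 shows that 1 implies 2 and 3. Each of these implies 4 by majority vote, and 4 implies 1 by Theorem 5.1.

## 6 Conclusion

One series determines whether stationary $\phi$-mixing data preserve bounded-difference concentration, the VC rate and the agnostic sample complexity. When it converges, ordinary ERM is optimal and needs no knowledge of the mixing rate. We have not optimized the dependence of $K$ on $\varphi$, or determined the exact complexity when the series diverges. The nonstationary case also remains open.

---

# Appendix

**Notation.** Appendices A and B assume (S). Fix $\tau$ with $\varphi(\tau)\le1/16$. We first take $\mathcal X$ finite and remove this restriction at the end of each proof. No constant depends on $|\mathcal X|$.

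Let $\mu$ be the law of $(X_1,X_2,\dots)$. For a law $\nu$ on $\mathcal X^{\mathbb N}$ and a function $F$ of $m$ arguments, write $\nu F=\mathbb E_\nu F(X_1,\dots,X_m)$. For an initial word $w$ of positive probability, let $\nu^w$ be the conditional law of its continuation.

Call $\nu$ **admissible** if, for every such $w$ (including the empty word) and every $g\ge1$, the law of $(X_g,X_{g+1},\dots)$ under $\nu^w$ is within $\varphi(g)$ of $\mu$ in total variation. If $\nu$ is admissible, then so is $\nu^w$. By Definition 2.1, $\mu$ is admissible, and so almost surely is
$$\nu_t:=\mathrm{Law}(X_{t+1},X_{t+2},\dots\mid\mathcal F_t).$$

A **section** of $F$ is a function $F^w=F(w,\cdot)$ obtained by fixing an initial word, possibly empty. Finally, set
$$s(m)=\sup_{F\in\mathrm{Lip}_m}\mathrm{sd}_\mu(F),\qquad D_m(\nu)=\sup_{F\in\mathrm{Lip}_m}(\nu F-\mu F).$$
Here $\mathrm{sd}$ denotes standard deviation. The function $s$ is nondecreasing.

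## A Proof of Theorem 4.1

### A.1 Key Lemmas

**Lemma A.1 (One batch).** *Let $F\in\mathrm{Lip}_m$, and suppose every section of $F$ has standard deviation at most $s$ under $\mu$. For every $g\ge\tau$ and every admissible $\nu$,*
$$\mathbb E_\nu\exp\Big(\frac{|F-\mu F|}{C(s+g)}\Big)\le2,\tag{1}$$
$$|\nu F-\mu F|\le C\big(\varphi(g)s+g\big).\tag{2}$$
*In particular, one can always take $s=s(m)$.*

*Proof.* Put $a=4s+2g$. We argue simultaneously for all sections $G$ of $F$ and all admissible $\nu$.

*Step 1: a constant-probability bound.* Obtain $H$ from $G$ by fixing its first $g-1$ arguments arbitrarily, or all of them if there are fewer. Then
$$|G(X_1,\dots)-H(X_g,\dots)|\le g,\qquad |\mu G-\mu H|\le g.\tag{3}$$
Chebyshev's inequality for $H$ under $\mu$, followed by admissibility, gives
$$\nu(|G-\mu G|>a)\le\tfrac1{16}+\varphi(g)\le\tfrac18.\tag{4}$$

*Step 2: the tail.* Suppose $G$ has $k$ arguments. For $0\le t\le k$, let $M_t=\mu G^w$ evaluated at $w=(X_1,\dots,X_t)$. Then $M_0=\mu G$ and $M_k=G$. Stationarity and the Lipschitz property give $|M_{t+1}-M_t|\le1$.

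Let $T$ be the first $t$ with $|M_t-M_0|>2a$, and let $T=\infty$ if there is none. Conditionally on a word $w$ at which $T$ stops, apply (4) to $G^w$ and $\nu^w$. With probability at least $7/8$ we get $|G-M_T|\le a$, and hence $|G-M_0|>a$. Comparing with (4) yields
$$\nu(T<\infty)\le1/7.\tag{5}$$
Also $|M_{T\wedge k}-M_0|\le2a+1\le3a$.

For an integer $r\ge1$, the event $|G-M_0|>3ar$ therefore requires both $T<\infty$ and $|G-M_T|>3a(r-1)$. Induction on $r$ gives
$$\nu(|G-\mu G|>3ar)\le7^{-r},$$
which proves (1).

*Step 3: the bias.* Let $D\le m$ be the supremum of $|\nu G-\mu G|$ over sections and admissible laws. Fix $G$ and $\nu$, and take $H$ as in Step 1. Let $\nu'$ be the law of $(X_g,X_{g+1},\dots)$ under $\nu$. It is a mixture of admissible laws and is within $\varphi(g)$ of $\mu$.

Define $k,M_t,T$ as in Step 2, now for $H$, and put $W=M_{T\wedge k}-M_0$. The difference $H-M_0-W$ vanishes when $T=\infty$. For any admissible $\lambda$, conditioning on the word at time $T$ and using (5) gives
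$$|\mathbb E_\lambda[H-M_0-W]|\le D/7.$$
This applies to $\mu$ and, by averaging, to $\nu'$. Since $|W|\le3a$,
$$|\nu'H-\mu H|\le 2D/7+6a\varphi(g).$$
By (3), we conclude that $D\le2g+2D/7+6a\varphi(g)$. Rearranging proves (2). ∎

**Lemma A.2 (Batch decomposition).** *Split the arguments of $F$ into consecutive batches of lengths $m_1,\dots,m_N$. Suppose $F$ changes by at most $L_i$ when one argument in batch $i$ changes. Then $F=c+\sum_iR_i$, where $c$ is constant and $R_i$ depends on the first $i$ batches. Given the earlier batches, $R_i$ has the form $L_i(G-\mu G)$ with $G\in\mathrm{Lip}_{m_i}$.*

*Proof.* Set $F_N=F$, and recursively define $F_{i-1}(w)=\mu F_i^w$, where $w$ fills the first $i-1$ batches. Averaging preserves the coordinate bounds. Take $c=F_0$ and $R_i=F_i-F_{i-1}$. ∎

Under $\mu$, each batch given the earlier ones is the beginning of a sequence with an admissible law. Lemma A.1 therefore applies conditionally to each $R_i$.

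**Lemma A.3 (Many batch sizes).** *Let $J\ge4$ be a power of two. Put $g=2^{J/4}$ and $\zeta=\varphi(g)+2^{-J/4}$, and assume $g\ge\tau$ and $\zeta\sqrt J\le1$. Suppose $A\ge1$ and $s(2^j)\le A2^{j/2}$ for all $j\le2J$. Then every admissible $\nu$ satisfies*
$$\Big(\sum_{j=J+1}^{2J}2^{-j}D_{2^j}(\nu)^2\Big)^{1/2}\le CA\zeta.$$

*Proof.* All indices below range from $J+1$ to $2J$. Choose $F_j\in\mathrm{Lip}_{2^j}$ and $c_j\ge0$ with $\sum_jc_j^2=1$, and set
$$H=\sum_jc_j2^{-j/2}F_j.$$
By duality, it suffices to prove $\nu H-\mu H\le CA\zeta$ for every such choice.

Use the batches $I_{J+1}=[1,2^{J+1}]$ and $I_i=(2^{i-1},2^i]$ for $i>J+1$. On $I_i$, the coordinate bound of $H$ is
$$L_i=2^{-i/2}\ell_i,\qquad \ell_i=\sum_{j\ge i}c_j2^{-(j-i)/2}.$$
Young's convolution inequality gives $\|\ell\|_2\le4$, and so $\|\ell\|_1\le4\sqrt J$.

Fix any initial arguments of $H$, leaving the others in place. The coordinate bounds still hold. Decompose the resulting function by Lemma A.2. Under $\mu$, Lemma A.1 gives
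$$\mathbb E[R_i^2\mid\text{earlier batches}]\le CL_i^2(A2^{i/2}+g)^2\le CA^2\ell_i^2,$$
$$|\mathbb E[R_i\mid\text{earlier batches}]|\le CL_i\big(\varphi(g)A2^{i/2}+g\big)\le CA\zeta\ell_i.$$
The conditionally centered terms are orthogonal. The standard deviation is therefore at most
$$CA\|\ell\|_2+CA\zeta\|\ell\|_1\le CA.$$
By stationarity, this bounds the standard deviation of every section of $H$.

All coordinate bounds of $H$ are at most $L=4\cdot2^{-J/2}$. Applying (2) to $H/L$ gives
$$\nu H-\mu H\le C\big(\varphi(g)A+gL\big)\le CA\zeta.\qquad∎$$

**Proposition A.4.** *For all $m\ge1$, we have $s(m)\le K\sqrt m$.*

*Proof.* Let $v_m(\nu)=\sup_{F\in\mathrm{Lip}_m}\mathrm{Var}_\nu(F)$. Since $\mathcal X$ is finite, this supremum may be restricted to a countable dense set. Define
$$a_j^2=2^{-j}\,\mathbb E\,v_{2^j}(\nu_0),\qquad b_j^2=2^{-j}\,\mathbb E\,D_{2^j}(\nu_0)^2,\qquad A_j=1+\sum_{i=0}^jb_i.$$

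Take $m=2^j$ and $F\in\mathrm{Lip}_{2m}$. The function $w\mapsto\mu F^w$ on $\mathcal X^m$ belongs to $\mathrm{Lip}_m$. At $w=(X_1,\dots,X_m)$, it differs from $\mathbb E[F\mid\mathcal F_m]$ by at most $D_m(\nu_m)$. The conditional variance formula gives
$$v_{2m}(\nu_0)\le\mathbb E[v_m(\nu_m)\mid\mathcal F_0]+\Big(\sqrt{v_m(\nu_0)}+\sqrt{\mathbb E[D_m(\nu_m)^2\mid\mathcal F_0]}\Big)^2.$$
The random laws $\nu_m$ and $\nu_0$ have the same distribution. Taking expectations and using Minkowski's inequality yields
$$2a_{j+1}^2\le a_j^2+(a_j+b_j)^2.$$
Thus $a_{j+1}\le a_j+b_j$. Since $a_0\le1$, the variance formula with respect to $\mathcal F_0$ now gives
$$s(2^j)\le2^{j/2}(a_j+b_j)\le2^{j/2}A_j.\tag{6}$$

For powers of two $J\ge4$, put $\eta_J=C\sqrt J\,(\varphi(2^{J/4})+2^{-J/4})$, where $C\ge1$ is the constant of Lemma A.3. By (S′), these numbers have a finite sum. Choose a power of two $J_0$, depending only on $\varphi$, such that $\eta_J\le1/2$ and $2^{J/4}\ge\tau$ whenever $J\ge J_0$.

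For such $J$, (6) allows us to apply Lemma A.3 with $A=A_{2J}$. By Cauchy–Schwarz,
$$A_{2J}-A_J\le\sqrt J\Big(\sum_{j=J+1}^{2J}b_j^2\Big)^{1/2}\le\eta_JA_{2J}.$$
Hence $A_{2J}\le e^{2\eta_J}A_J$. Also $A_{J_0}\le K$, because $b_j\le2^{j/2}$. It follows that $\sup_jA_j\le K$. The claim follows from (6) and the monotonicity of $s$. ∎

### A.2 Proof of the Main Result

The case $x>n$ is trivial, since $|F-\mathbb EF|\le n$. Otherwise, split the sample into $N=\lceil x\rceil$ batches of length at most $2n/x$, and apply Lemma A.2.

Suppose $s$ bounds the standard deviations of all sections of the resulting batch functions. Put $b=C(s+\tau)$. Applying (1) successively to the batches gives
$$\mathbb E e^{|F-c|/b}\le2^N.$$
Jensen's inequality gives $|\mathbb EF-c|\le bN$, and Markov's inequality gives $\mathbb P(|F-c|>b(N+x))\le e^{-x}$. Consequently,
$$\mathbb P\big(|F-\mathbb EF|>C(s+\tau)x\big)\le e^{-x}.\tag{7}$$
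By Proposition A.4, we may take $s=K\sqrt{n/x}$. Since $x\le\sqrt{nx}$, this proves the theorem for finite $\mathcal X$.

Now let $\mathcal X$ be Polish, and fix $\eta>0$. By Lusin's theorem, $F$ is continuous on a compact set $Q\subseteq\mathcal X^n$ of probability at least $1-\eta$. There is $r>0$ such that
$$F(y)-F(z)\le\eta+\#\{t:\mathrm{dist}(y_t,z_t)>r\}\qquad(y,z\in Q).$$
Otherwise, a convergent subsequence of counterexamples as $r\to0$ would contradict $F\in\mathrm{Lip}_n$.

Take a finite Borel partition of $\mathcal X$ whose cells meet the coordinate projections of $Q$ in sets of diameter at most $r$. Let $\pi$ map each coordinate to its cell, and define
$$F_\eta(w)=\inf_{z\in Q}\{F(z)+d_{\mathrm{Hamming}}(w,\pi z)\}.$$
This function has unit bounded differences. Moreover, $|F_\eta\circ\pi-F|$ is at most $\eta$ on $Q$ and at most $2n$ everywhere. The process of cells belongs to $\mathcal P(\varphi)$. Apply the finite case to $F_\eta$ and let $\eta\to0$. ∎

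## B Proof of Theorem 4.2

### B.1 Key Lemmas

Write $S_n(U)=n(P_n(U)-P(U))$.

**Lemma B.1 (Rare visits).** *Suppose $\sum_{t=1}^mP(U_t)\le1/4$, and let $V=\sum_{t=1}^m\mathbf 1\{X_t\in U_t\}$. For every admissible $\nu$ and every integer $r\ge0$,*
$$\nu(V>r\tau)\le2^{-r}\nu(V>0).$$
*In particular, $\mathbb E_\nu V\le2\tau$ and $\mathbb E_\nu V^2\le C\tau^2\nu(V>0)$.*

*Proof.* Mark the first visit. Then repeatedly mark the first visit at least $\tau$ steps after the last mark. Given the history up to a mark, another mark occurs with probability at most $1/4+\varphi(\tau)\le1/2$. Each mark accounts for at most $\tau$ visits, so $V>r\tau$ requires $r+1$ marks. ∎

**Lemma B.2 (Bernstein bound).** *For every set $U$, every $n\ge1$ and every $x\ge1$,*
$$\mathbb P\Big(|S_n(U)|>K\big(\sqrt{nP(U)x}+x\big)\Big)\le e^{-x}.$$

*Proof.* We first show that
$$\mathrm{sd}(S_n(U))\le K\sqrt{nP(U)}.\tag{8}$$
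Fix $N$. Let $A$ be the supremum of
$$\frac{\mathrm{sd}(S_n(U))}{\sqrt n\,P(U)^{1/4}}$$
over $n\le N$, all finite-alphabet processes in $\mathcal P(\varphi)$, and all sets of positive probability. The triangle inequality gives $A\le\sqrt N<\infty$.

Suppose $0<p=P(U)\le1/4$. Split the sample into $q$ full batches of length $B=\lfloor1/(4p)\rfloor$ and a shorter remainder. Then $q\le8np$. By Lemma B.1, the number of visits in the remainder has second moment at most $C\tau^2np$.

Let $V_i$ count the visits in full batch $i$. Then
$$V_i=\sum_{h\ge1}\mathbf 1\{V_i\ge h\},\qquad \mathbb P(V_i\ge h)\le2^{-\lfloor(h-1)/\tau\rfloor}.$$
The process of batches is stationary and belongs to $\mathcal P(\varphi)$. Applying the definition of $A$ to it gives
$$\mathrm{sd}\Big(\sum_{i\le q}V_i\Big)\le A\sqrt q\sum_{h\ge1}\mathbb P(V_1\ge h)^{1/4}\le7\tau A\sqrt q.$$
Thus, for an absolute constant $C_0\ge1$,
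$$\mathrm{sd}(S_n(U))\le C_0\tau(A+1)\sqrt{np}.\tag{9}$$

Put $p_0=(2C_0\tau)^{-4}$. For $p\le p_0$, the ratio defining $A$ is at most $(A+1)/2$ by (9). For $p>p_0$, it is at most $Kp_0^{-1/4}$ by Proposition A.4. Hence $A\le\max\{1,Kp_0^{-1/4}\}$, independently of $N$. Now (9) proves (8) for $p\le1/4$, and Proposition A.4 proves it for $p>1/4$.

For $F=S_n(U)$, the terms in Lemma A.2 are centered batch counts. When $x\le n$, (8) allows $s=K\sqrt{nP(U)/x}$ in (7), which proves the lemma. The case $x>n$ is trivial. ∎

**Lemma B.3 (Small differences).** *Let $m\ge1$ be an integer and $q=5m^3$. Define*
$$\mathcal D=\{U\triangle U':U,U'\in\mathcal C,\ P(U\triangle U')\le q^{-2}\}.$$
*Then*
$$\mathbb E\sup_{D\in\mathcal D}\sum_{t=1}^{m^2d}\mathbf 1\{X_t\in D\}\le(2\tau+19)md.$$

*Proof. Step 1: independent samples.* Let $V$ be the largest number of points that a member of $\mathcal D$ contains in an i.i.d. sample of size $qd$. Counts include multiplicity. We claim that $\mathbb EV\le18d$.

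Extend the sample to $q^2d$ i.i.d. points. If $V\ge h$, choose a witnessing set using only the original sample. By Markov's inequality, it contains at most $2d$ added points with conditional probability at least $1/2$.

Sauer's lemma [16] bounds the number of traces of $\mathcal C$ on $N\ge d$ points by $(eN/d)^d$. Thus $\mathcal D$ has at most $(eq^2)^{2d}\le q^{6d}$ traces on the extended sample. By exchangeability, we may treat the original positions as a uniformly random subset of size $qd$.

For a trace with $k\ge h$ points, the probability that all but at most $2d$ of them are original is at most
$$2^kq^{-(k-2d)}\le q^{2d-h/2},$$
because $q\ge4$. Hence $\mathbb P(V\ge h)\le2q^{8d-h/2}$. Summing over $h$ gives $\mathbb EV\le16d+2\le18d$.

*Step 2: removing large densities.* Split the dependent sample into $md$ batches of length $m$. For position $k$ of batch $i$, define
$$U_{i,k}=\{z:\ \nu_{(i-1)m}(X_k=z)>4mP(z)\}.$$
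These sets are determined before batch $i$, and $P(U_{i,k})\le1/(4m)$.

Let $Z_{i,k}=X_{(i-1)m+k}$ unless this point lies in $U_{i,k}$. In that case, let $Z_{i,k}$ be a fresh draw from $P$. By Lemma B.1, the expected total number of replacements is at most $2\tau md$. For fixed $k$, the conditional law of $Z_{i,k}$ given $Z_{1,k},\dots,Z_{i-1,k}$ has a density $f_i\le4m+1\le5m$ with respect to $P$.

*Step 3: rejection sampling.* For fixed $k$, we can generate the law of $(Z_{i,k})_i$ as follows. At step $i$, draw $5m^2$ independent proposals from $P$, and accept a proposal $z$ with probability $f_i(z)/(5m)$. Output the first accepted proposal. If none is accepted, draw directly from the required conditional law. This last case has probability at most $e^{-m}$.

Together, the proposals form an i.i.d. sample of size $qd$. Step 1 gives
$$\mathbb E\sup_{D\in\mathcal D}\sum_i\mathbf 1\{Z_{i,k}\in D\}\le18d+mde^{-m}\le19d.$$
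Sum over the $m$ positions and add the expected number of replacements. ∎

### B.2 Proof of the Main Result

We may assume $n\ge d$. Put $m=\lceil\sqrt{n/d}\rceil$, $q=5m^3$ and $J=\lceil2\log_2q\rceil$.

For every $j\ge1$, the class $\mathcal C$ has a $2^{-j}$-net in the distance $P(U\triangle U')$ consisting of at most $e^{Cdj}$ of its members [7, 9]. At level $0$, use a single member. Let $\pi_jU$ be a nearest net element to $U$ at level $j$.

The difference $\mathbf 1_{\pi_jU}-\mathbf 1_{\pi_{j-1}U}$ is a difference of indicators of two sets, each of probability at most $3\cdot2^{-j}$. At most $e^{Cdj}$ such sets arise. Lemma B.2, a union bound and integration of the tail give
$$\mathbb E\sup_U|S_n(\pi_jU)-S_n(\pi_{j-1}U)|\le K\big(\sqrt{ndj2^{-j}}+dj\big).$$

Level $0$ contributes at most $K\sqrt n$. Since $n\le m^2d$ and $2^{-J}\le q^{-2}$, Lemma B.3 gives
$$\mathbb E\sup_U|S_n(U)-S_n(\pi_JU)|\le(2\tau+19)md+nq^{-2}\le Kmd.$$
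Finally, $J^2\le Cm$ and $md\le2\sqrt{nd}$. Summing over the levels yields
$$\mathbb E\sup_{U\in\mathcal C}|S_n(U)|\le K\big(\sqrt{nd}+dJ^2+md\big)\le K\sqrt{nd}.\tag{10}$$

On a general space, each finite subclass generates a finite partition, and the process of cells belongs to $\mathcal P(\varphi)$. Thus (10) holds for finite subclasses, and for $\mathcal C$ by monotone convergence.

The function $\sup_U|S_n(U)|$ belongs to $\mathrm{Lip}_n$. Theorem 4.1 with $x=1+\log(1/\delta)$ completes the proof. ∎

## C Proof of Theorem 5.1

We pass Gaussian noise through filters of strengths $a_1,\dots,a_L$. The filters amplify a small mean by a factor exponential in $\sum_ja_j$, while their effect on mixing is controlled by tails of $\sum_ja_j^2$.

### C.1 Construction

Fix $a_1,\dots,a_L\in[0,1/4]$ and a shift $h$ with $|h|\le4^{-L}$. Let
$$m_j=16^j,\qquad r_j=m_1+\dots+m_j,\qquad r_0=0,\qquad \psi(z)=\int_0^ze^{-|u|}\,du.$$
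The function $\psi$ is odd, continuously differentiable, $1$-Lipschitz and bounded by $1$ in absolute value.

Let $(\xi_t)_{t\in\mathbb Z}$ be independent standard normal variables. Set $W_t^{(L)}=\xi_t+h$. For $j=L,\dots,1$, define
$$Z_t^{(j)}=4^{-j}\sum_{u=1}^{m_j}W_{t-u}^{(j)},\qquad W_t^{(j-1)}=W_t^{(j)}+a_j4^{-j}\psi\big(Z_t^{(j)}\big).\tag{11}$$
The observed process is $Y_t=\mathrm{sign}(W_t^{(0)})$. It is stationary. For each $i$, the variable $Y_t$ is a function of $W^{(i)}_{t-r_i},\dots,W^{(i)}_t$, and this function does not depend on $h$.

### C.2 Key Lemmas

**Lemma C.1 (Mixing).** *If $0\le i\le L$ and $k>r_i$, then $Y$ satisfies*
$$\phi(k)\le2\Big(\sum_{j>i}a_j^2\Big)^{1/2}.$$

*Proof.* Fix two values of the past $(\xi_t)_{t\le0}$. We compare the two conditional laws of $(W_1^{(i)},\dots,W_N^{(i)})$.

By (11), $W_t^{(i)}$ equals $\xi_t$ plus a function of earlier noise variables. A past and a trajectory of $W^{(i)}$ therefore determine the noise and all layers recursively. Fix a common trajectory. For $1\le t\le N$, let $\Delta_t^{(j)}$ be the difference between the two reconstructed values of $W_t^{(j)}$. Then $\Delta^{(i)}=0$.

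For $j>i$, put $e^{(j)}=\Delta^{(j)}-\Delta^{(j-1)}$. Since $|\psi|\le1$,
$$\|e^{(j)}\|_\infty\le2a_j4^{-j}.$$
For $t>m_j$, the Lipschitz property also gives
$$|e_t^{(j)}|\le\frac{a_j}{m_j}\sum_{u=1}^{m_j}|\Delta_{t-u}^{(j)}|.$$
Using the first bound for $t\le m_j$ and the second afterwards,
$$\|e^{(j)}\|_1\le a_j\big(2\cdot4^j+\|\Delta^{(j)}\|_1\big).$$
Since $a_j\le1/4$, this implies
$$\tfrac34\|\Delta^{(j)}\|_1\le\|\Delta^{(j-1)}\|_1+\tfrac12\,4^j.$$
By induction, $\|\Delta^{(j)}\|_1\le4^j$, and hence $\|e^{(j)}\|_1\le3a_j4^j$. Therefore
$$\|\Delta^{(L)}\|_2^2\le2\sum_{i<j\le j'}\|e^{(j)}\|_1\|e^{(j')}\|_\infty\le12\sum_{i<j\le j'}a_ja_{j'}4^{j-j'}\le16\sum_{j>i}a_j^2.$$

Under either past, the next value of $W^{(i)}$ given its earlier values is normal with variance $1$. The two conditional means at time $t$ differ by $|\Delta_t^{(L)}|$. The chain rule thus bounds the Kullback–Leibler divergence by $8\sum_{j>i}a_j^2$. Pinsker's inequality bounds the total variation distance by $2(\sum_{j>i}a_j^2)^{1/2}$.

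This bound is uniform in $N$, so it holds for the infinite future. For $k>r_i$, the sequence $(Y_t)_{t\ge k}$ is a fixed function of $(W_t^{(i)})_{t\ge1}$. Its unconditional law, and its law given any event in the past of $Y$, are both mixtures over noise pasts. The lemma follows. ∎

**Lemma C.2 (Amplification).** *The mean $\mathbb E_hY_0$ is odd in $h$. There is an absolute constant $c>0$ such that, for $0\le h\le4^{-L}$,*
$$\mathbb E_hY_0\ge ch\prod_{j=1}^L(1+e^{-3}a_j).$$

*Proof.* Oddness follows from the symmetry of the noise and of $\psi$.

Let $G_t^{(j)}=\partial W_t^{(j)}/\partial h$. These variables are bounded and at least $1$. They satisfy $G_t^{(L)}=1$ and
$$G_t^{(j-1)}=G_t^{(j)}+\frac{a_j}{m_j}\sum_{u=1}^{m_j}e^{-|Z_t^{(j)}|}G_{t-u}^{(j)}.\tag{12}$$
Also,
$$|W_t^{(j)}-\xi_t|\le|h|+\sum_{i>j}a_i4^{-i}\le2\cdot4^{-j}.$$
Hence $Z_t^{(j)}$ is within $2$ of a standard normal variable, and $\mathbb E|Z_t^{(j)}|\le3$.

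For a positive variable $V$ with integrable logarithm, let $\Gamma(V)=\exp(\mathbb E\log V)$. This functional is multiplicative. It is also superadditive: if $V=\sum_iV_i$, then Jensen's inequality gives
$$\sum_i\Gamma(V_i)/\Gamma(V)\le\sum_i\mathbb E[V_i/V]=1.$$
Applying these facts and stationarity to (12) yields
$$\Gamma(G_0^{(j-1)})\ge(1+e^{-3}a_j)\,\Gamma(G_0^{(j)}).$$
It follows that $\mathbb EG_0^{(0)}\ge\prod_j(1+e^{-3}a_j)$ for every $|h|\le4^{-L}$.

Write $W_0^{(0)}=\xi_0+B$. Then $B$ is independent of $\xi_0$, $|B|\le2$ and $\partial B/\partial h=G_0^{(0)}$. With $\Phi$ the standard normal distribution function,
$$\frac{d}{dh}\mathbb E_hY_0=\frac{d}{dh}\mathbb E[2\Phi(B)-1]\ge2\Phi'(2)\,\mathbb EG_0^{(0)}.$$
Integrate from $0$ to $h$. ∎

### C.3 Proof of the Main Result

Fix $\ell\ge1$ and let $L=2^\ell$. Put $w_l=\varphi(2^{2^{l+3}})/4$ for $1\le l\le\ell$, and put $w_{\ell+1}=0$. Choose $a_1=0$ and
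$$a_j=2^{-l/2}(w_l-w_{l+1})\qquad\text{for }2^{l-1}<j\le2^l.$$
All these values lie in $[0,1/4]$.

*The process belongs to $\mathcal P(\varphi)$.* Suppose $r_{i-1}<k\le r_i$ with $1\le i\le L$. Let $l\ge1$ be the least integer with $i\le2^l$. Then $k\le2\cdot16^{2^l}\le2^{2^{l+3}}$. Lemma C.1 and the triangle inequality give
$$\phi(k)\le2\Big(\sum_{j\ge i}a_j^2\Big)^{1/2}\le2\sum_{l'=l}^{\ell}(w_{l'}-w_{l'+1})=2w_l\le\varphi(k).$$
For $k>r_L$, the same lemma gives $\phi(k)=0$.

*The amplification is unbounded.* Summation by parts gives
$$\sum_ja_j=\frac12\sum_{l=1}^{\ell}2^{l/2}(w_l-w_{l+1})\ge\frac17\sum_{l=1}^{\ell}2^{l/2}w_l.$$
Since (S′) fails, this tends to infinity with $\ell$. We can therefore fix $\ell$ such that $c\prod_j(1+e^{-3}a_j)\ge4M$.

*The two processes are hard to distinguish.* For any $n\ge r_L$, take the shifts $\pm h$ with $h=1/(4\sqrt n)\le4^{-L}$. By Lemma C.2, the resulting means are $\pm\gamma$ with $\gamma\ge M/\sqrt n$.

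In both cases, $(Y_1,\dots,Y_n)$ is the same function of $n+r_L\le2n$ independent normal variables, with variance $1$ and common mean $h$ or $-h$. By data processing, the divergence between the two sample laws is at most
$$2n\cdot\frac{(2h)^2}{2}=\frac14.$$
Pinsker's inequality bounds their total variation distance by $1/\sqrt8<1/2$. ∎
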